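\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Aop}{\mathcal{A}}

\title{A short proof of the truncation error estimate for the Bernoulli-barycentric rational matrix collocation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the truncation error estimate
$O\left((2\pi)^{-N}+h_x^{d_x-1}+h_y^{d_y-1}\right)$ of Luo, Gu, Carpentieri and Guo for their Bernoulli-barycentric rational matrix collocation method. Here $N$ is the polynomial degree in time, $h_x,h_y$ are the sizes of uniform grids on a rectangle, and $d_x,d_y\geq 0$ are fixed blending degrees. The coefficients of the equation are assumed bounded, and the solution and all its time derivatives are assumed to have a common bound in $C^{\max\{d_x,d_y\}+4}$ in space. In time, an exact identity reduces the estimate to Wirtinger's inequality. In space, the interpolation error and its derivatives are bounded together by means of alternating sums. No approximation theorem for Bernoulli series or rational interpolants is invoked.
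\end{abstract}

\noindent\textbf{Key words.} evolutionary PDEs; Bernoulli polynomials; Floater--Hormann interpolation; collocation method; truncation error.

\smallskip
\noindent\textbf{MSC codes.} 65M70, 65M15, 65D05, 65D25

\section{Introduction}
We are concerned with the discretization of the initial-boundary value problem
\begin{equation}\label{pde}
\begin{cases}
\beta_1u_{tt}+\beta_2u_t+\Lop u=f, & (t,x,y)\in(0,1]\times\Omega,\\
u(0,x,y)=\alpha_0(x,y),\quad u_t(0,x,y)=\alpha_1(x,y), & (x,y)\in\overline\Omega,
\end{cases}
\end{equation}
with Dirichlet data on the boundary of the rectangle $\Omega=(a,b)\times(a',b')$. The numbers $\beta_1,\beta_2$ are constant, and
\[
\Lop u=a_1u_{xx}+a_2u_{xy}+a_3u_{yy}+a_4u_x+a_5u_y+a_6u
\]
has bounded coefficients $a_i=a_i(x,y)$. Heat and advection-diffusion equations arise for $\beta_1=0$, and wave and telegraph equations for $\beta_1\neq0$. As in \cite{LGCG}, the time interval has been scaled to $[0,1]$, and all assumptions refer to the scaled problem.

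Luo, Gu, Carpentieri and Guo \cite{LGCG} discretize \eqref{pde} by Bernoulli polynomials (BPs) in time and barycentric rational interpolants (BRIs) in space. Their main accuracy result \cite[Theorem 3.3]{LGCG} states that the truncation error is
\begin{equation}\label{rate}
O\left((2\pi)^{-N}+h_x^{d_x-1}+h_y^{d_y-1}\right).
\end{equation}
The temporal part of their argument estimates the remainders one at a time, starting from a quoted bound for the truncated Bernoulli series and from the classical bound for the maxima of the BPs (see, e.g., \cite{Lehmer,Kouba}). The spatial part rests on the error bounds of Floater and Hormann \cite{FH} and on the derivative estimates of Berrut, Floater and Klein \cite{BFK}. The second-derivative estimate is quoted for blending degrees at least $3$, and the passage from one space variable to two is not written out. That passage needs some care, since the Lebesgue constants of the BRIs grow logarithmically \cite{BDHK}. Derivatives of higher order were studied by Klein and Berrut \cite{KB} at equispaced and quasi-equispaced nodes, and by Cirillo, Hormann and Sidon \cite{CHS} for general well-spaced nodes. Thus most of the work behind \eqref{rate} lies in the cited literature.

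In this paper, we prove \eqref{rate} from the definitions, at every point of $[0,1]\times\overline\Omega$ and for all fixed $d_x,d_y\geq0$. The source leaves its smoothness assumption implicit. We combine those of the results it quotes: one bound for all time derivatives, and $\max\{d_x,d_y\}+4$ derivatives in space (see Theorem~\ref{main}). Two features keep the proof short:
\begin{itemize}
\item[(a1)] the Bernoulli integration matrix agrees with exact integration followed by truncation, up to an additive constant. Hence the temporal error is an explicit affine function of $t$, and Wirtinger's inequality bounds it;
\item[(a2)] on a uniform grid, the reciprocal of the barycentric denominator has bounded derivatives in the grid variable. This gives one interpolation estimate for all blending degrees, at and between the nodes, which also replaces the Lebesgue constant in two dimensions.
\end{itemize}

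Several ingredients come from earlier work. The Bernoulli expansion and the size of its remainder are classical; see \cite{CD,Kouba}. The quotient form of the interpolation error, the pairing of terms in its numerator and the sign analysis of its denominator are due to Floater and Hormann \cite{FH}. Cancelling the nearby poles before differentiating is the strategy of \cite{BFK,CHS}, which are the closest predecessors of (a2). Those papers allow nonuniform nodes. Our argument is shorter because it takes full advantage of the uniform grids on which the method of \cite{LGCG} is defined.

Section~\ref{sec:prelim} proves the required properties of BPs and BRIs. Section~\ref{sec:method} describes the method and estimates its truncation error, first for an ordinary differential equation (ODE) and then for \eqref{pde}. Section~\ref{sec:concl} contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}
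All functions are real-valued, and $\|g\|_{C^p}$ is the largest supremum norm of a derivative of $g$ of total order at most $p$. The letter $C$ denotes constants that depend only on the blending degrees, on $\Omega$ and on bounds for the coefficients in \eqref{pde}.

The BPs are determined by
\begin{equation}\label{bp}
B_0=1,\qquad B_n'=nB_{n-1},\qquad \int_0^1B_n(t)\,dt=0\quad(n\geq1).
\end{equation}
Fix $N\geq1$, and define integration and the truncated Bernoulli series by
\[
Jg(t)=\int_0^tg(\xi)\,d\xi,\qquad
\Pi g=\sum_{n=0}^Ng_nB_n,\qquad g_n=\frac1{n!}\int_0^1g^{(n)}(t)\,dt.
\]
On polynomials of degree at most $N$, the method replaces $J$ by the linear map $\Pop$ with
\[
\Pop B_n=JB_n=\frac{B_{n+1}-B_{n+1}(0)}{n+1}\quad(0\leq n<N),\qquad \Pop B_N=0.
\]
Its matrix in the basis $B(t)=[B_0(t),\dots,B_N(t)]$ is the matrix $P$ of \cite[(2.2)]{LGCG}.

\begin{proposition}\label{p:rem}
If $g\in C^{N+1}[0,1]$, then $\|g-\Pi g\|_\infty\leq(2\pi)^{1-N}\|g^{(N+1)}\|_\infty$.
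\end{proposition}
\begin{proof}
By \eqref{bp}, the mean of $B_n^{(k)}$ on $[0,1]$ is $n!$ if $k=n$ and zero otherwise. Hence $e=g-\Pi g$ and its first $N$ derivatives have mean zero, while $e^{(N+1)}=g^{(N+1)}$.

A $C^1$ function $\phi$ with mean zero vanishes somewhere, so $\|\phi\|_\infty\leq\|\phi'\|_{L^2}$. If $\phi'$ also has mean zero, then $\phi(0)=\phi(1)$, and Parseval's identity gives Wirtinger's inequality $\|\phi\|_{L^2}\leq(2\pi)^{-1}\|\phi'\|_{L^2}$. Applying the first inequality to $e$ and $e^{(N)}$, and the second to the derivatives in between, we obtain
\[
\|e\|_\infty\leq\|e'\|_{L^2}\leq(2\pi)^{1-N}\|e^{(N)}\|_{L^2}\leq(2\pi)^{1-N}\|g^{(N+1)}\|_\infty.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:comm}
For $g\in C^N[0,1]$, let $\delta(g)=-(\Pi Jg)(0)$. Then
\begin{equation}\label{comm}
\Pop\Pi g=\Pi Jg+\delta(g),\qquad \Pop^2\Pi g=\Pi J^2g+\delta(Jg)+t\,\delta(g),
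\end{equation}
and $|\delta(g)|\leq(2\pi)^{1-N}\|g^{(N)}\|_\infty$.
\end{proposition}
\begin{proof}
For $1\leq n\leq N$, the coefficient of $B_n$ in $\Pi Jg$ is $g_{n-1}/n$. So $\Pi Jg$ and $\Pop\Pi g$ have the same derivative $\sum_{n<N}g_nB_n$. Since $\Pop\Pi g$ vanishes at $0$, the first identity follows. For the second, apply $\Pop$ to the first, and use the first identity for $Jg$ together with $\Pop1=t$. Finally, $\delta(g)=(Jg-\Pi Jg)(0)$, which is bounded by Proposition~\ref{p:rem}.
\end{proof}

We turn to the BRIs. Let $x_m=a+mh$ for $0\leq m\leq r$, where $h=(b-a)/r$, and let $d$ be an integer with $0\leq d\leq r$. The interpolant of blending degree $d$ is
\begin{equation}\label{bri}
Rg(x)=\sum_{m=0}^r\frac{w_mg(x_m)}{x_m-x}\bigg/\sum_{m=0}^r\frac{w_m}{x_m-x},\qquad
w_m=(-1)^m\sum_{i=0}^{r-d}\binom{d}{m-i},
\end{equation}
where $\binom dl=0$ unless $0\leq l\leq d$. The $w_m$ are the weights of \cite[(2.5)]{LGCG} multiplied by the common factor $(-1)^dd!\,h^d$, because
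\[
\prod_{\substack{i\leq j\leq i+d\\ j\neq m}}(x_m-x_j)=(-1)^{i+d-m}(m-i)!\,(i+d-m)!\,h^d\qquad(i\leq m\leq i+d).
\]
With $D\phi(z)=\phi(z)-\phi(z+h)$, the binomial theorem gives
\begin{equation}\label{Lam}
\Lambda\phi:=\sum_{m=0}^rw_m\phi(x_m)=\sum_{i=0}^{r-d}(-1)^iD^d\phi(x_i).
\end{equation}
In the grid variable $s=(x-a)/h$, the denominator in \eqref{bri} is $W(s)/h$, where
\begin{equation}\label{W}
W(s)=\sum_{m=0}^r\frac{w_m}{m-s}=\sum_{i=0}^{r-d}\lambda_i(s),\qquad
\lambda_i(s)=\frac{(-1)^i\,d!}{(i-s)(i+1-s)\cdots(i+d-s)}.
\end{equation}
The second expression is \eqref{Lam} for $\phi(x_m)=1/(m-s)$, whose differences are computed by induction on $d$.

\begin{proposition}\label{p:den}
The rational function $1/W$ has no poles in $[0,r]$, and $|(1/W)^{(k)}|\leq C$ there for $k=0,1,2$, with $C$ depending only on $d$.
\end{proposition}
\begin{proof}
Fix an integer $m\in[0,r]$ and let $|s-m|\leq\frac12$. Put
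\[
V(s)=(m-s)W(s)=w_m+(m-s)H(s),\qquad
H(s)=\sum_{l=0}^d\binom dl\sum_{\substack{l\leq n\leq l+r-d\\ n\neq m}}\frac{(-1)^n}{n-s}.
\]
Since $1/W=(m-s)/V$, by the quotient rule it suffices to bound $|H|,|H'|,|H''|$ from above and $|V|$ from below.

Split each inner sum in $H$ into its parts $n<m$ and $n>m$. Each part, and each of its derivatives, is an alternating sum whose terms decrease in modulus away from $m$. It is therefore bounded by its largest term. As $|n-s|\geq\frac12$, this gives $|H^{(k)}|\leq2^{d+k+2}k!$.

For the lower bound we may assume $s\neq m$, by continuity. Choose $i\in\{0,\dots,r-d\}$ with $i\leq m\leq i+d$. We compare $W$ with the single term $\lambda_i$. Setting $\rho(\sigma)=\sigma/(d+1-\sigma)$, we have
\[
\lambda_{j+1}/\lambda_j=\rho(s-j),\qquad \lambda_{j-1}/\lambda_j=\rho(j+d-s).
\]
Hence each of $\sum_{j>i}\lambda_j/\lambda_i$ and $\sum_{j<i}\lambda_j/\lambda_i$ is a finite, possibly empty, sum of the form
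\[
S=\rho(\sigma)+\rho(\sigma)\rho(\sigma-1)+\rho(\sigma)\rho(\sigma-1)\rho(\sigma-2)+\cdots,
\]
with a noninteger $\sigma\in[-\frac12,d+\frac12]$. Now $\rho>0$ on $(0,d+1)$, and $-1<\rho<0$ on $(-\infty,0)$. If $\sigma>0$, the terms are positive up to some term, and from that term on they alternate in sign and decrease in modulus. So $S\geq0$. If $\sigma<0$, they alternate and decrease from the start, so $S\geq\rho(\sigma)\geq-\frac13$. Thus $W/\lambda_i\geq\frac13$.

One factor in the denominator of $\lambda_i$ is $m-s$, and the other $d$ have modulus at most $d+1$. Therefore $|V|\geq\frac13|(m-s)\lambda_i|\geq d!/(3(d+1)^d)$.
\end{proof}

The next result is an error estimate when $q=d+1$ and a stability estimate when $q=k$.

\begin{proposition}\label{p:1d}
Let $k$ and $q$ be integers with $0\leq k\leq2$ and $0\leq q\leq d+1$, and let $\mu=\max\{q,k\}+1$. If $g\in C^\mu[a,b]$, then
\[
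\|(Rg-g)^{(k)}\|_\infty\leq Ch^{q-k}\|g\|_{C^\mu}.
\]
\end{proposition}
\begin{proof}
Grouping the last sum in \eqref{Lam} into consecutive pairs gives at most $r=(b-a)/h$ terms $D^{d+1}\phi(x_i)$ and at most one term $D^d\phi(x_i)$. Since $|D^n\phi|\leq2^nh^p\|\phi^{(p)}\|_\infty$ for $p\leq n$, and $h\leq b-a$, it follows that
\begin{equation}\label{pair}
h\,|\Lambda\phi|\leq Ch^p\|\phi\|_{C^p}\qquad(0\leq p\leq d+1).
\end{equation}
By \eqref{bri},
\[
Rg(x)-g(x)=\frac{hA(x)}{W(s)},\qquad A(x)=\Lambda\phi_x,\qquad
\phi_x(z)=\frac{g(z)-g(x)}{z-x}=\int_0^1g'\big(x+\theta(z-x)\big)\,d\theta.
\]
The integral shows that $\|\partial_x^l\phi_x\|_{C^p}\leq\|g\|_{C^{l+p+1}}$. For $l\leq k$, apply \eqref{pair} to $\partial_x^l\phi_x$ with $p=\max\{q-l,0\}$. Since $q\leq l+p\leq\mu-1$, this yields $h^{l+1}|A^{(l)}|\leq Ch^q\|g\|_{C^\mu}$. By Leibniz's rule and Proposition~\ref{p:den},
\[
h^k|(Rg-g)^{(k)}|\leq C\sum_{l=0}^kh^{l+1}|A^{(l)}|\leq Ch^q\|g\|_{C^\mu}.\qedhere
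\]
\end{proof}

On $\overline\Omega$, let $R_x$ and $R_y$ be the interpolation operators in the two variables, with grid sizes $h_x,h_y$ and blending degrees $0\leq d_x\leq(b-a)/h_x$, $0\leq d_y\leq(b'-a')/h_y$. They commute with each other, and each commutes with differentiation in the other variable. We write
\[
\eta=h_x^{d_x-1}+h_y^{d_y-1},\qquad \nu=\max\{d_x,d_y\}+4.
\]

\begin{proposition}\label{p:2d}
If $g\in C^\nu(\overline\Omega)$, then $\|R_xR_yg-g\|_{C^2}\leq C\eta\|g\|_{C^\nu}$.
\end{proposition}
\begin{proof}
Let $i+j\leq2$. By symmetry we may assume $i\leq1$. We have
\[
\partial_x^i\partial_y^j(R_xR_yg-g)=\partial_x^i(R_x-I)\partial_y^jg+\partial_x^iR_x\psi,\qquad \psi=\partial_y^j(R_y-I)g.
\]
Proposition~\ref{p:1d} in $x$, with $k=i$ and $q=d_x+1$, bounds the first term by $Ch_x^{d_x+1-i}\|g\|_{C^\nu}$. With $k=q=i$, it bounds the second by $C\max_{l\leq i+1}\|\partial_x^l\psi\|_\infty$. The same proposition in $y$, applied to $\partial_x^lg$ with $k=j$ and $q=d_y+1$, gives
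\[
\|\partial_x^l\psi\|_\infty\leq Ch_y^{d_y+1-j}\|g\|_{C^\nu},
\]
because $l+\max\{d_y+1,j\}+1\leq d_y+4$. Since $i,j\leq2$, both terms are at most $C\eta\|g\|_{C^\nu}$.
\end{proof}

\section{The truncation error of the matrix collocation method}\label{sec:method}
The truncation error is the residual left in the discrete equations when the unknowns are replaced by the corresponding data of the exact solution. We begin with the ODE case, where the mechanism is easiest to see.

\subsection{The Bernoulli matrix method for an ODE}
Two integrations turn $\beta_1u''+\beta_2u'+\kappa u=f$, $u(0)=\alpha_0$, $u'(0)=\alpha_1$ into
\begin{equation}\label{ode}
\beta_1u+\beta_2Ju+\kappa J^2u=F,\qquad F=J^2f+(\beta_2\alpha_0+\beta_1\alpha_1)t+\beta_1\alpha_0.
\end{equation}
The method replaces $F$ by $\Pi F$ and $J$ by $\Pop$, so its truncation error is
\[
\tau=(\beta_1I+\beta_2\Pop+\kappa\Pop^2)\Pi u-\Pi F.
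\]
The following statement contains \cite[Theorem 3.1]{LGCG}.

\begin{theorem}\label{t:ode}
If $u\in C^N[0,1]$ satisfies \eqref{ode}, then
\[
\tau(t)=\beta_2\delta(u)+\kappa\delta(Ju)+\kappa t\,\delta(u),\qquad
\|\tau\|_\infty\leq(|\beta_2|+2|\kappa|)(2\pi)^{1-N}\|u\|_{C^N}.
\]
\end{theorem}
\begin{proof}
Substitute \eqref{comm} into $\tau$. The terms that begin with $\Pi$ cancel by \eqref{ode}, and Proposition~\ref{p:comm} bounds the other three.
\end{proof}

\subsection{The Bernoulli-barycentric method for the PDE}
In the same way, \eqref{pde} becomes
\begin{equation}\label{int}
\Aop u:=\beta_1u+\beta_2Ju+J^2\Lop u=F,
\end{equation}
with $F$ given by the formula in \eqref{ode}. Here $J$, $\Pi$, $\Pop$ and $\delta$ act on $t$ for fixed $(x,y)$. Let $U(x,y)$ and $\mathbf F(x,y)$ be the columns of Bernoulli coefficients of $u$ and $F$, so that $\Pi u=B(t)U$ and $\Pi F=B(t)\mathbf F$. Let $\tilde U=R_xR_yU$ be the componentwise interpolant of $U$.\footnote{The nodal values of the $n$th component $u^n$ of $U$ are printed as $u(t_n,x_i,y_j)$ in \cite{LGCG}. No times $t_n$ are defined there, and we read these values as $u^n(x_i,y_j)$, as the derivation requires.}
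The truncation error between \eqref{int} and the collocation equations \cite[(3.14)]{LGCG} is
\begin{equation}\label{tau}
\tau(t,x,y)=\beta_1B(t)\tilde U+\beta_2B(t)P\tilde U+B(t)P^2\Lop\tilde U-B(t)\mathbf F.
\end{equation}

\begin{theorem}\label{main}
Let $N\geq1$, $0\leq d_x\leq(b-a)/h_x$ and $0\leq d_y\leq(b'-a')/h_y$. Let $u$ solve \eqref{pde}, and suppose that the derivatives
\[
\partial_t^n\partial_x^i\partial_y^ju,\qquad n\leq N+1,\quad i+j\leq\max\{d_x,d_y\}+4,
\]
are continuous on $[0,1]\times\overline\Omega$ and bounded in modulus by $G$. Then
\[
|\tau(t,x,y)|\leq CG\left((2\pi)^{-N}+h_x^{d_x-1}+h_y^{d_y-1}\right)\qquad\text{on }[0,1]\times\overline\Omega,
\]
where $C$ depends only on $d_x,d_y,\Omega,\beta_1,\beta_2$ and $\max_i\|a_i\|_\infty$. In particular, if one $G$ serves for all $n$, then \eqref{rate} holds uniformly in $N$, $h_x$ and $h_y$.
\end{theorem}
\begin{proof}
Let $v=R_xR_yu$. Operations in $t$ commute with $R_xR_y$ and with $\Lop$, so
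\[
\tau=\beta_1\Pi v+\beta_2\Pop\Pi v+\Pop^2\Pi\Lop v-\Pi F.
\]
Using \eqref{comm} and $F=\Aop u$, we obtain the exact identity
\begin{equation}\label{split}
\tau=\Pi\Aop(v-u)+\beta_2\delta(v)+\delta(J\Lop v)+t\,\delta(\Lop v).
\end{equation}
Proposition~\ref{p:2d}, applied to $\partial_t^nu(t,\cdot)$, gives
\begin{equation}\label{vu}
\|\partial_t^n(v-u)(t,\cdot)\|_{C^2}\leq CG\eta\qquad(0\leq n\leq N+1,\ 0\leq t\leq1).
\end{equation}
Hence both $\Aop(v-u)$ and
\[
\partial_t^{N+1}\Aop(v-u)=\big(\beta_1\partial_t^{N+1}+\beta_2\partial_t^N+\Lop\partial_t^{N-1}\big)(v-u)
\]
are bounded by $CG\eta$. By Proposition~\ref{p:rem}, so is the first term in \eqref{split}.

It also follows from \eqref{vu} that $\|\partial_t^nv(t,\cdot)\|_{C^2}\leq CG(1+\eta)$. By Proposition~\ref{p:comm}, the other three terms in \eqref{split} are therefore bounded by $CG(1+\eta)(2\pi)^{-N}$. Since $\eta(2\pi)^{-N}\leq\eta$, the theorem follows.
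\end{proof}

\begin{remark}
For $\beta_1=0$ and $\beta_2=1$, the scheme in \cite[(3.16)]{LGCG} integrates only once, starting from $u+J\Lop u=Jf+\alpha_0$. By the first identity in \eqref{comm}, its truncation error is
\[
\Pi(I+J\Lop)(v-u)+\delta(\Lop v).
\]
The estimates above bound this by $CG((2\pi)^{-N}+\eta)$ under the same assumptions.
\end{remark}

\begin{remark}
Like \cite[Theorem 3.3]{LGCG}, Theorem~\ref{main} is a statement about the truncation error. Its spatial part tends to zero under refinement when $d_x,d_y\geq2$. A bound for the error of the computed solution would also require a stability estimate for the discrete system, which we do not claim.
\end{remark}

\section{Conclusions}\label{sec:concl}
For smooth solutions, uniform grids and fixed blending degrees, we have derived the truncation error estimate of \cite{LGCG} from Wirtinger's inequality and elementary bounds for alternating sums. The identity \eqref{split} writes the error as a spatial interpolation term plus three Bernoulli remainders. It uses nothing about the spatial approximation except that it is linear and independent of time, so it applies equally when the BRIs are replaced by another such approximation. A natural next step is to combine it with stability estimates for particular operators $\Lop$.

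\end{document}
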